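# An elementary convergence proof for the inertial hybrid algorithm for variational inequality problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tian and Jiang introduced an inertial hybrid projection and contraction algorithm for a solvable variational inequality with a monotone, $L$-Lipschitz continuous mapping. Its step sizes lie in a compact subinterval of $(0,1/L)$ and its relaxation parameter in $(0,2)$. We give a short proof of their strong convergence theorem, using only the projection inequality and the completeness of the space. No weak convergence, maximal monotonicity or Minty lemma is involved. The inertial parameters may be any bounded real sequence or, more generally, satisfy $\sum_n(1+\alpha_n^2)^{-1}=\infty$. The published statement misprints one denominator and omits any condition on the inertial parameters. Two examples show that both points must be repaired.

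**MSC:** 47H05; 47J20; 65K15

**Keywords:** Variational inequality problem; Projection and contraction method; Inertial hybrid algorithm; Cauchy sequence; Strong convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F$ maps $H$ into $H$. The variational inequality problem, which goes back to Fichera and Stampacchia [1], asks for $x^*\in C$ with
$$\langle Fx^*,v-x^*\rangle\ge 0,\quad \forall v\in C. \tag{1.1}$$
We write $VI(C,F)$ for its set of solutions.

In 1976, Korpelevich [2] treated monotone Lipschitz continuous mappings by the extragradient method. In 1997, He [3] gave a projection and contraction method, whose step has the form
$$\begin{cases}y_n=P_C(x_n-\lambda Fx_n),\\ x_{n+1}=x_n-\gamma\beta_n\big[(x_n-y_n)-\lambda(Fx_n-Fy_n)\big].\end{cases} \tag{1.2}$$
Dong et al. [4] added inertia to (1.2) and obtained weak convergence. In 2020, following the treatment of the forward-backward method in [5], Tian and Jiang [6] obtained strong convergence by appending the hybrid step
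$$x_{n+1}=P_{C_n\cap Q_n}x_1, \tag{1.3}$$
where $C_n$ and $Q_n$ are half-spaces. Their main result is [6, Theorem 3.2].

The step (1.3) is due to Haugazeau [7]. It was developed by Solodov and Svaiter [8], Bauschke and Combettes [9], and Nakajo and Takahashi [10]. The standard analysis extracts a weakly convergent subsequence, shows that its limit is a solution, and then upgrades weak convergence to strong convergence. In [6] the limit is identified through the maximal monotonicity of $F+N_C$, where $N_C$ is the normal cone, and the upgrade uses the Kadec–Klee property. For a related algorithm, Malitsky and Semenov [11] use Minty's lemma in place of maximality. The frameworks of Bùi and Combettes [12, Theorem 4.8] and Alves et al. [13, Theorem 3.6] accommodate bounded inertial parameters, and they too rest on weak cluster points and maximality.

A more elementary analysis is known for a different kind of algorithm, in which all earlier half-spaces are retained, as in the shrinking projection method [14]. The sets are then nested, and Pythagoras' inequality shows that the iterates form a Cauchy sequence; see Su et al. [15] and Bauschke, Chen and Wang [16, Lemma 1.2]. The price is a projection onto an ever-growing number of constraints. Weak compactness has also been removed from the analysis of other iterations by proof mining [17].

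In this paper we show that the Cauchy argument applies to the algorithm of [6] itself, although only two half-spaces are kept. The reason is that $\gamma<2$ leaves a positive margin between the solutions and the boundary of each $C_k$. Monotonicity then forces sufficiently late iterates (along a subsequence, if the inertial parameters are unbounded) into $C_k$, long after this constraint has been discarded. We have not found this observation in the literature. The Cauchy estimate that follows it is the one in [15, 16], and the preparatory estimates are standard [3, 8, 9].

The statement in [6] needs two repairs. First, the denominator of $\beta_n$ is printed without a square in the algorithm, whereas the proof uses the square [6, (3.5)]. Second, no condition on $\{\alpha_n\}$ is stated, whereas the proof needs $\alpha_n(x_n-x_{n-1})\to0$ [6, (3.15)]. Section 5 shows that the statement is false if either point is left as printed. We use the square, and we need the limit only along a subsequence. Our theorem therefore contains every case covered by the argument in [6].

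## 2 Preliminaries

All limits in $H$ are limits in norm. We need one definition and one textbook fact.

**Definition 2.1** The mapping $F$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in H$. It is *$L$-Lipschitz continuous* if $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y\in H$.

**Proposition 2.2** ([18, Theorem 3.16]) *If $K\subset H$ is nonempty, closed and convex, then each $x\in H$ has a unique nearest point $P_Kx$ in $K$. A point $z\in K$ equals $P_Kx$ exactly when*
$$\langle v-z,x-z\rangle\le0,\quad\forall v\in K.$$

## 3 Main result

We first recall the algorithm of [6], with the square restored in $\beta_n$.

**Algorithm 1** Fix $x_0,x_1\in H$, $\gamma\in(0,2)$, $\lambda_n>0$ and $\alpha_n\in\mathbb R$. For $n\ge1$, put
$$\begin{cases}
w_n=x_n+\alpha_n(x_n-x_{n-1}),\\
y_n=P_C(w_n-\lambda_nFw_n),\\
d_n=(w_n-y_n)-\lambda_n(Fw_n-Fy_n),\\
z_n=w_n-\gamma\beta_nd_n,\\
C_n=\{u\in H:\|z_n-u\|^2\le\|w_n-u\|^2\},\\
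Q_n=\{u\in H:\langle u-x_n,x_1-x_n\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_1,
\end{cases} \tag{3.1}$$
where
$$\varphi_n=\langle w_n-y_n,d_n\rangle,\qquad \beta_n=\begin{cases}\varphi_n/\|d_n\|^2,&d_n\ne0,\\0,&d_n=0.\end{cases}$$

In [6], the term $\|w_n-u\|^2$ in $C_n$ is written in expanded form, which gives the same set. There the iteration also stops when $y_n=w_n$, and the theorem assumes that this never happens. We let the iteration continue, so that assumption is not needed.

**Theorem 3.1** *Suppose that $F:H\to H$ is monotone and $L$-Lipschitz continuous with $L>0$, that $VI(C,F)\neq\emptyset$, and that $0<a\le\lambda_n\le b<1/L$. Then Algorithm 1 is well defined. If*
$$\liminf_{n\to\infty}\|w_n-x_n\|=0, \tag{3.2}$$
*then $\{x_n\}$ converges strongly to $P_{VI(C,F)}x_1$. Condition (3.2) holds automatically if $\{\alpha_n\}$ is bounded or, more generally, if $\sum_n(1+\alpha_n^2)^{-1}=\infty$.*

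*Proof* Put $S=VI(C,F)$ and $\rho_n=\|x_n-x_1\|^2$. We begin with three direct consequences of (3.1). Lipschitz continuity gives
$$\varphi_n\ge(1-bL)\|w_n-y_n\|^2,\qquad\|d_n\|\le2\|w_n-y_n\|. \tag{3.3}$$
Since $d_n-\lambda_nFy_n=(w_n-\lambda_nFw_n)-y_n$, Proposition 2.2 gives
$$\langle d_n,v-y_n\rangle\le\lambda_n\langle Fy_n,v-y_n\rangle,\quad\forall v\in C. \tag{3.4}$$
Finally, $\|z_n-u\|^2-\|w_n-u\|^2=\gamma\beta_n\big(\gamma\varphi_n-2\langle d_n,w_n-u\rangle\big)$, so
$$C_n=\Big\{u:\langle d_n,w_n-u\rangle\ge\frac\gamma2\varphi_n\Big\}=\Big\{u:\langle d_n,u-y_n\rangle\le\Big(1-\frac\gamma2\Big)\varphi_n\Big\}. \tag{3.5}$$
Indeed, by (3.3), either $\varphi_n>0$ and $\beta_n>0$, or $d_n=0$ and all three sets are $H$.

*Step 1.* The iterates exist and $\{\rho_n\}$ increases to a finite limit $\rho$.

For $u\in S$, (3.4) and monotonicity give $\langle d_n,u-y_n\rangle\le\lambda_n\langle Fu,u-y_n\rangle\le0$. Hence $S\subset C_n$. Also $Q_1=H$, and $C_n\cap Q_n\subset Q_{n+1}$ by Proposition 2.2. By induction, each $C_n\cap Q_n$ contains $S$, so $x_{n+1}$ exists, and
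$$S\subset C_1\cap\dots\cap C_n\subset Q_{n+1}. \tag{3.6}$$
Expanding $\|u-x_1\|^2$ around $x_n$ gives
$$\|u-x_n\|^2\le\|u-x_1\|^2-\rho_n,\quad\forall u\in Q_n. \tag{3.7}$$
Taking $u\in S$ shows that $\{\rho_n\}$ is bounded. Taking $u=x_{n+1}$ gives $\|x_{n+1}-x_n\|^2\le\rho_{n+1}-\rho_n$. Thus $\rho_n\uparrow\rho<\infty$ and $\sum_n\|x_{n+1}-x_n\|^2<\infty$.

If $\sum_n(1+\alpha_n^2)^{-1}=\infty$, this summability forces $\liminf_n(1+\alpha_n^2)\|x_n-x_{n-1}\|^2=0$, which implies (3.2).

*Step 2.* Along a subsequence, $x_m-y_m\to0$ and $d_m\to0$.

By (3.2), there is an infinite set of indices along which $w_m-x_m\to0$, and hence $w_m-x_{m+1}\to0$. From now on, $m$ runs through this set. Since $x_{m+1}\in C_m$, (3.3) and (3.5) give
$$\frac\gamma2(1-bL)\|w_m-y_m\|^2\le\langle d_m,w_m-x_{m+1}\rangle\le2\|w_m-y_m\|\,\|w_m-x_{m+1}\|.$$
So $w_m-y_m\to0$, and both claims follow.

*Step 3.* The whole sequence $\{x_n\}$ is Cauchy.

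Fix $k$. We claim that $x_m\in C_k$ for all large $m$. We may assume $\varphi_k>0$, since otherwise $C_k=H$. Using (3.4) at $k$, monotonicity, and (3.4) at $m$, we get
$$\frac{\langle d_k,y_m-y_k\rangle}{\lambda_k}\le\langle Fy_k,y_m-y_k\rangle\le\langle Fy_m,y_m-y_k\rangle\le\frac{\langle d_m,y_m-y_k\rangle}{\lambda_m}.$$
The right side tends to $0$, because $d_m\to0$, $\lambda_m\ge a$ and $\{y_m\}$ is bounded. As $x_m-y_m\to0$,
$$\limsup_m\,\langle d_k,x_m-y_k\rangle\le0<\Big(1-\frac\gamma2\Big)\varphi_k,$$
and the claim follows from (3.5).

By (3.6), for each $n$ we now have $x_m\in Q_n$ for all large $m$. Then $\|x_m-x_n\|^2\le\rho-\rho_n$ by (3.7). Given $n$ and $n'$, choose one $m$ that works for both. This gives
$$\|x_n-x_{n'}\|\le\sqrt{\rho-\rho_n}+\sqrt{\rho-\rho_{n'}}\to0,\quad n,n'\to\infty.$$

*Step 4.* The limit $x^*$ of $\{x_n\}$ is $P_Sx_1$.

Since $y_m\to x^*$, we have $x^*\in C$. Dividing (3.4) by $\lambda_m$ and passing to the limit gives $\langle Fx^*,v-x^*\rangle\ge0$ for all $v\in C$, so $x^*\in S$. For $u\in S$, the limit of (3.7) is
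$$\|u-x^*\|^2\le\|u-x_1\|^2-\|x^*-x_1\|^2.$$
Hence $x^*$ is the unique point of $S$ nearest to $x_1$. $\square$

**Remark 3.2** Steps 1 and 2 have counterparts in each of [6, 11, 12, 13]. Steps 3 and 4 replace everything else used there:

- weak sequential compactness of bounded sets;
- maximal monotonicity, or Minty's lemma;
- closedness and convexity of the solution set;
- the passage from weak to strong convergence.

Step 3 does use $\gamma<2$, as assumed in [6]. It does not apply verbatim to the half-spaces without margin in [8, 12], which correspond to $\gamma=2$.

**Remark 3.3** If $y_n=w_n$, then $w_n$ solves (1.1) by (3.4). A stopping rule should therefore return $w_n$, and not $x_{n+1}$ as in [6, Theorem 3.1]. For instance, $H=C=\mathbb R$, $F=I$, $x_0=2$, $x_1=1$ and $\alpha_1=1$ give $y_1=w_1=0$ but $x_2=1$.

## 4 Applications

The two applications in [6] follow at once. In this section, we assume $\sum_n(1+\alpha_n^2)^{-1}=\infty$.

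### 4.1 Constrained convex minimization problem

**Theorem 4.1** *Suppose that $f:H\to\mathbb R$ is convex and differentiable, that $\nabla f$ is $L$-Lipschitz continuous with $L>0$, and that the set $\Omega$ of minimizers of $f$ over $C$ is nonempty. If $0<a\le\lambda_n\le b<1/L$, then Algorithm 1 with $F=\nabla f$ converges strongly to $P_\Omega x_1$.*

*Proof* The gradient of a convex function is monotone, and $\Omega=VI(C,\nabla f)$ is the first-order optimality condition. Apply Theorem 3.1. $\square$

### 4.2 Split feasibility problem

**Theorem 4.2** *Suppose that $A\neq0$ is a bounded linear operator from $H$ to a real Hilbert space $H_2$, that $D\subset H_2$ is closed and convex, and that $\Gamma=C\cap A^{-1}D\neq\emptyset$. If $0<a\le\lambda_n\le b<1/\|A\|^2$, then Algorithm 1 with $F=A^*(I-P_D)A$ converges strongly to $P_\Gamma x_1$.*

*Proof* The convex function $f(x)=\frac12\|Ax-P_DAx\|^2$ has gradient $F$, which is $\|A\|^2$-Lipschitz continuous [19]. Its set of minimizers over $C$ is $\Gamma$. Apply Theorem 4.1. $\square$

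## 5 Counterexamples

These examples justify the two repairs described in Sect. 1. They play no part in the proof of Theorem 3.1.

**Example 1** (The square in $\beta_n$ is needed) Take $H=C=\mathbb R$, $F=I$, $\lambda_n=\frac12$, $\gamma=1$, $\alpha_n=0$ and $x_0=x_1=32$. Use $\beta_n=\varphi_n/\|d_n\|$, as printed in [6]. Then $y_1=16$, $d_1=8$, $\beta_1=16$ and $z_1=-96$. So $C_1=(-\infty,-32]$ and $x_2=-32$. By symmetry $C_2=[32,\infty)$, while $Q_2=(-\infty,-32]$. Thus $x_3$ does not exist.

**Example 2** (A condition on $\{\alpha_n\}$ is needed, even if $\alpha_n>0$) Identify $H=C=\mathbb R^2$ with the complex plane. Take
$$Fx=x-p,\qquad p=2+i,\qquad\lambda_n=\tfrac23,\qquad\gamma=\tfrac32.$$
The only solution is $p$. Whenever $w_n\neq p$, we have $y_n\ne w_n$, $d_n=\frac29(w_n-p)$, $\beta_n=3$ and $z_n=p$. Hence
$$C_n=\{u:|u-p|\le|u-w_n|\}.$$
With $x_0=-i$, $x_1=0$ and $\alpha_1=1$, we get $w_1=i$ and $x_2=1$. For small $\delta>0$, define
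$$x_{n+1}=(1+i\varepsilon_n)x_n,\qquad\varepsilon_n=(-\delta)^n,\quad n\ge2.$$
We choose $\alpha_n>0$ so that Algorithm 1 generates exactly this sequence. Below, $o(1)$ refers to $\delta\to0$ and is uniform in $n\geq 2$.

We have $x_n=1+o(1)$. The unit vector $e_n$ in the direction of $x_n-x_{n-1}$ satisfies $e_2=1$ and $e_n=(-1)^{n-1}i+o(1)$ for $n\ge3$. Since $|x_n-x_{n+1}|<|p-x_{n+1}|$, the intermediate value theorem gives $\alpha_n>0$ with
$$|w_n-x_{n+1}|=|p-x_{n+1}|=\sqrt2+o(1).$$
Then $w_n=1+\sqrt2\,e_n+o(1)$, and
$$q_n:=\frac{p-w_n}{x_n}=1+i-\sqrt2\,e_n+o(1).$$
Thus $\operatorname{Im}q_2=1+o(1)$, and $\operatorname{Im}q_n=1+(-1)^n\sqrt2+o(1)$ for $n\ge3$. For small $\delta$, it follows that $\operatorname{Im}q_n$ is bounded away from zero and has the sign of $\varepsilon_n$. In particular, $w_n\neq p$. The numbers
$$t_n=\varepsilon_n/\operatorname{Im}q_n=o(1),\qquad s_n=1-t_n\operatorname{Re}q_n$$
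are therefore positive, and $s_n+t_nq_n=1+i\varepsilon_n$. This means that
$$x_{n+1}=s_nx_n+t_n(p-w_n).$$

By construction, $x_{n+1}$ lies on the boundaries of both $Q_n$ and $C_n$, whose inward normals are $x_n$ and $p-w_n$. Hence $\langle x_{n+1},u-x_{n+1}\rangle\ge0$ for all $u\in C_n\cap Q_n$. Since $x_1=0$, Proposition 2.2 gives $x_{n+1}=P_{C_n\cap Q_n}x_1$.

All hypotheses stated in [6, Theorem 3.2] hold. Yet for small $\delta$ we have $|x_n-1|<\frac12$ for all $n\ge2$, so $\{x_n\}$ does not converge to $p$.

## 6 Conclusion

For $\gamma\in(0,2)$, monotonicity brings late iterates of the inertial hybrid algorithm back into every discarded half-space. Under the assumptions of Theorem 3.1, strong convergence thus reduces to a Cauchy estimate, and the limit is identified by continuity. The proof covers all bounded inertial parameters and some unbounded ones, such as $\alpha_n=O(\sqrt n)$. Example 2 shows that no proof can cover all of them.
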